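# OPTIMAL AND LEAST COERCIVE TIME SCALES FOR ANALYTIC OPTIMAL CONTROL PROBLEMS *VIA* EXACT REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix the data of a nonlinear optimal control problem with $n$ states and let the time scale vary. For real analytic data, every normal extremal whose Legendre matrix is nondegenerate at the dense points can be reproduced, with exactly the same boundary values and cost, on arbitrarily close time scales whose boundary has Cantor–Bendixson rank at most $4n+4$. A Cantor set can be replaced by a finite set. Hence, if such an extremal minimizes the cost over all time scales, the minimum is attained in rank at most $4n+4$. Polynomial data can force the rank $\lfloor (n-1)/2\rfloor$, while $\mathrm C^\infty$ data can force any time scale. We also prove that a second variation with fixed analytic coefficients and full rank control constraints has a least coercive time scale of rank at most $4n+4$, and that no bound independent of $n$ exists. For the Wirtinger functional we find the critical time scale and the sharp constant.

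**Mathematics Subject Classification.** 49K15, 49K40, 34N05, 93B27.

**Keywords and phrases.** Optimal time scale, Second variation, Coercivity, Cantor–Bendixson rank, Real analytic data, Wirtinger inequality.

## 1. Introduction

Fix $a<b$ and let $\mathfrak T$ be the family of all time scales with these endpoints, *i.e.*, of all closed sets $\{a,b\}\subseteq\mathbb T\subseteq[a,b]$. Each $\mathbb T\in\mathfrak T$ gives rise to the problem

$$\text{minimize}\quad J_{\mathbb T}(x,u):=K(x(a),x(b))+\int_a^bL(t,x(t),u(t))\,\Delta t\tag{C$_{\mathbb T}$}$$

over the pairs $(x,u)\in\mathrm C^1_{\rm prd}\times\mathrm C_{\rm prd}$ with

$$x^\Delta(t)=f(t,x(t),u(t)),\quad\psi(t,u(t))=0,\quad t\in[a,b)_{\mathbb T},\qquad\varphi(x(a),x(b))=0.\tag{1.1}$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $\psi$ has fewer than $m$ components, possibly none. We use the time scale notation of [5, 20]. The data are given for all real $t\in[a,b]$ and do not depend on $\mathbb T$. Thus $\mathbb T=[a,b]$ gives a classical problem, and the finite sets $\mathbb T$ give its Euler discretizations.

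Necessary conditions for $(\mathrm C_{\mathbb T})$ are known from [7, 13]. Šimon Hilscher and Zeidan [20] derived sufficient conditions and a sensitivity theorem from the coercivity of the second variation. This hypothesis has to be checked on the given time scale. In [20, Example 3.7] it is checked on $[0,1]\cup[2,3]$, for a functional which makes sense on every time scale. This suggests two questions. *On which time scale is a given second variation least coercive? On which time scale is the cost smallest?*

A priori the answer could be any closed set. To measure its complexity, let $D_0(\mathbb T)$ be the boundary of $\mathbb T$ in $\mathbb R$, let $D_{j+1}(\mathbb T)$ be the set of accumulation points of $D_j(\mathbb T)$, and put

$$\operatorname{rank}\mathbb T:=\sup\{j\ge0,\ D_j(\mathbb T)\ne\emptyset\}.$$

Finite unions of intervals and points have rank $0$, the quantum time scale $\{0\}\cup\{2^{-i},\,i\ge0\}$ has rank $1$, and Cantor sets have infinite rank. A time scale of finite rank has a countable boundary.

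Our first result is an exact reduction theorem for analytic data (Thm. 3.1). Every extremal which is regular in the sense of Definition 2.2 can be moved to a time scale of rank at most $4n+4$ without changing its boundary values or its cost. If the sufficient conditions of [20] hold, they are preserved.

We then apply this theorem to the two questions. Whenever a regular extremal minimizes the cost over all time scales, the minimum is attained in rank at most $4n+4$, and this bound is sharp up to a constant factor (Thm. 4.1). For a second variation with fixed analytic coefficients and full rank control constraints, a least coercive time scale of rank at most $4n+4$ always exists, and every finite rank is needed in some dimension (Thm. 4.4).

The dependence on the time scale has been studied in terms of continuity [9] and of convergence as the graininess tends to zero [8, 16]. Such results give approximations and do not locate the extreme time scales. In sampled-data control one optimizes a prescribed finite number of sampling times [3, 6], so that accumulation does not arise. We know of no earlier structure theorem for optimization over all time scales.

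The closest results in spirit concern switching times in geometric control. Sussmann [21] showed that smooth data allow any optimal control, whereas for analytic data it suffices to use controls which are analytic on an open dense set. Boarotto and Sigalotti [4] bounded the order of accumulation of switchings by $(n-1)^2$ for generic single-input control-affine systems. From these works we borrow the ideas of replacing a trajectory by a simpler one with the same endpoints, and of gaining a new relation at each level of accumulation. Their theorems do not apply to gaps of a time scale. For gaps we obtain a linear bound with no genericity assumption, together with a linear lower bound.

Section 2 fixes the assumptions and notation. Section 3 contains the reduction theorem and Section 4 its applications. Concluding remarks are in Section 5, and the proofs of four lemmas are in Appendix A.

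**Remark 1.1.** Finite sets are dense in $\mathfrak T$ in the Hausdorff metric. The content of Theorem 3.1 therefore lies in the *exact* equality of the boundary values and costs. By Theorem 4.1(ii), finite unions of intervals and points cannot achieve this in general.

## 2. Extremals on a variable time scale

A *gap* of $\mathbb T$ is a nonempty interval $(t,\sigma(t))$ with $t\in\mathbb T$. Piecewise rd-continuous functions are taken right-continuous at their finitely many exceptional right-dense points, where derivatives are understood from the right. Our regularity assumption is the following.

**(A)** The functions $L$, $f$, $\psi$ are real analytic for $t$ in a neighborhood of $[a,b]$ and for all $(x,u)$. The functions $K$ and $\varphi$ are of class $\mathrm C^2$.

We equip $\mathfrak T$ with the Hausdorff metric, in which it is compact. For a function $g$ on $[a,b)_{\mathbb T}$ put $g^\flat(s):=g(\max\{t\in\mathbb T,\ t\le s\})$. Then $\int_a^bg\,\Delta t=\int_a^bg^\flat\,ds$. This identifies $L^2$ on $\mathbb T$ with the functions in $L^2(a,b)$ which are constant on each gap. Functions $g_\nu$ on $\mathbb T_\nu$ *converge boundedly* to $g$ on $\mathbb T$ if the $g_\nu^\flat$ are uniformly bounded and tend to $g^\flat$ almost everywhere.

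**Remark 2.1.** The following facts are immediate from the definitions.

(i) A point lies in $D_1(\mathbb T)$ if and only if each of its neighborhoods contains a gap.

(ii) If finitely many points of $\mathbb T$ cut it into pieces $[c,e]_{\mathbb T}$, then $\operatorname{rank}\mathbb T$ is the largest rank of a piece.

(iii) If $\mathbb T_\nu\to\mathbb T$, then the functions $t$ and $\sigma_\nu(t)$ on $\mathbb T_\nu$ converge boundedly to $t$ and $\sigma(t)$. Indeed, convergence in $(a,b)$ can fail only at the endpoints of gaps of $\mathbb T$.

Let $H(t,x,u,p,\lambda):=p^Tf+L+\lambda^T\psi$. An *extremal* is a pair $(x,u)$ satisfying (1.1), together with $p\in\mathrm C^1_{\rm prd}$, $\lambda\in\mathrm C_{\rm prd}$, and a vector $\gamma$, such that

$$-p^\Delta=H_x^T,\qquad H_u=0,\qquad\begin{pmatrix}-p(a)\\p(b)\end{pmatrix}=\nabla(K+\gamma^T\varphi)^T(x(a),x(b)).\tag{2.1}$$

The derivatives of $H$ are evaluated at $(t,x(t),u(t),p^\sigma(t),\lambda(t))$. Along an extremal we set

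$$\mathcal A:=f_x,\quad\mathcal B:=f_u,\quad N:=\psi_u,\quad P:=H_{xx},\quad Q:=H_{xu},\quad R:=H_{uu},$$

and $M=(M_a\ M_b):=\nabla\varphi$, $\Gamma:=\nabla^2(K+\gamma^T\varphi)$. A direction $y=(\eta,v)\in W^{1,2}\times L^2$ is *admissible* if

$$\eta^\Delta=\mathcal A\eta+\mathcal Bv,\qquad Nv=0,\qquad M\eta_{ab}=0,\qquad\text{where }\eta_{ab}:=\begin{pmatrix}\eta(a)\\\eta(b)\end{pmatrix}.\tag{2.2}$$

The second variation and its *coercivity constant* are

$$J''(y):=\tfrac12\,\eta_{ab}^T\Gamma\eta_{ab}+\tfrac12\int_a^b(\eta^TP\eta+2\eta^TQv+v^TRv)\,\Delta t,\tag{2.3}$$

$$\alpha(\mathbb T):=\inf\{2J''(y),\ y\text{ admissible},\ \|y\|=1\},\qquad\|y\|^2:=|\eta_{ab}|^2+\int_a^b(|\eta|^2+|v|^2)\,\Delta t,$$

with $\inf\emptyset:=\infty$. The functional $J''$ is *coercive* if $\alpha(\mathbb T)>0$.

**Definition 2.2.** An extremal is *regular* if the matrix $\left(\begin{smallmatrix}R&N^T\\N&0\end{smallmatrix}\right)$ has an invertible right limit at each right-dense point $t<b$ and an invertible left limit at each left-dense point $t>a$. An extremal is *coercive* if

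(i) $M$, $N(t)$, and the one-sided limits $N(t^\pm)$ have full row rank, and $I+\mu(t)\mathcal A(t)$ is invertible for all $t$;

(ii) the system is $M$-controllable, *i.e.*, $M\eta_{ab}$ takes all values on the solutions of the first two equations in (2.2);

(iii) $J''$ is coercive.

Under (i), let $\Pi:=I-N^T(NN^T)^{-1}N$ be the projector onto $\operatorname{Ker}N$, let $\Phi$ solve $\Phi^\Delta=\mathcal A\Phi$ with $\Phi(a)=I$, and put $\mathcal E:=M_b\Phi(b)(\Phi^\sigma)^{-1}\mathcal B\,\Pi$. By variation of constants, (ii) is equivalent to

$$\mathcal Z:=[M_a+M_b\Phi(b)]\,[M_a+M_b\Phi(b)]^T+\int_a^b\mathcal E\mathcal E^T\Delta t>0,\tag{2.4}$$

compare [20, Prop. 2.9].

Conditions (ii) and (iii) do not change if $v$ is restricted to $\mathrm C_{\rm prd}$. Indeed, $\Pi\,\mathrm C_{\rm prd}$ is dense in $\Pi L^2$, and a dense subspace meets a closed subspace of finite codimension in a dense subset. Hence, by [20, Thm. 3.3], *under* (A) *a coercive extremal is a strict weak local minimum of* $(\mathrm C_{\mathbb T})$.

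We also need the usual Legendre condition in the following form.

**Lemma 2.3.** *Let $t_0<b$ be right-dense and let $N(t_0^+)$ have full row rank. Then $v_0^TR(t_0^+)v_0\ge\alpha(\mathbb T)$ for all unit vectors $v_0\in\operatorname{Ker}N(t_0^+)$. The same holds for the left limits at left-dense points. In particular, coercive extremals are regular.*

*Proof.* For $t_1\in\mathbb T$ with $t_1>t_0$, the space $L^2[t_0,t_1)_{\mathbb T}$ has infinite dimension. So it contains a scalar function $\theta$ of norm one such that $v:=\theta\,\Pi v_0$ and $\eta(a):=0$ define an admissible direction $y$. As $t_1\downarrow t_0$ we have $\max|\eta|=O(\sqrt{t_1-t_0})$, $\|y\|\to1$, and $2J''(y)\to v_0^TR(t_0^+)v_0$. Left limits are treated in the same way. □

## 3. Exact reduction of the time scale

The following theorem is the basis of the paper.

**Theorem 3.1 (Exact reduction).** *Assume* (A) *and let $(x,u,p,\lambda,\gamma)$ be a regular extremal on $\mathbb T\in\mathfrak T$. Then there are time scales $\mathbb T_\nu\to\mathbb T$ in $\mathfrak T$ and regular extremals $(x_\nu,u_\nu,p_\nu,\lambda_\nu,\gamma)$ on $\mathbb T_\nu$, converging boundedly to the given one, such that*

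(i) *$\operatorname{rank}\mathbb T_\nu\le4n+4$;*

(ii) *$(x_\nu,p_\nu)=(x,p)$ at $a$ and at $b$, and $J_{\mathbb T_\nu}(x_\nu,u_\nu)=J_{\mathbb T}(x,u)$;*

(iii) *if $\mathbb T$ is a Cantor set (perfect and nowhere dense), then each $\mathbb T_\nu$ is finite;*

(iv) *if the given extremal is coercive, then so are the new ones.*

The proof rests on three lemmas, which are proved in Appendix A. The first two concern systems

$$z^\Delta(t)=X(z(t),\mu(t)),\tag{3.1}$$

where $X$ is real analytic on $\Omega\times(-h_0,h_0)$ and $\Omega\subseteq\mathbb R^d$ is open. Solutions take values in $\Omega$ and live on compact time scales with $\mu<h_0$.

On the quantum time scale, $z(t)=t$ satisfies the relation $\mu=z$. The first lemma is an identity theorem. It says that, where gaps accumulate to a high order, no analytic relation can tie the graininess to the state.

**Lemma 3.2.** *Let $z$ solve* (3.1) *on $\mathbb T$ and let $t_0\in D_{d+1}(\mathbb T)$. Let $G(z,h)=\sum_{k\ge0}h^kG_k(z)$ be analytic near $(z(t_0),0)$. Suppose that $G(z(t),\mu(t))=0$ for all gaps $(t,\sigma(t))$ contained in some neighborhood of $t_0$. Then, for each $k$, we have $G_k(z(t))=0$ for all $t\in\mathbb T$ near $t_0$.*

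As a consequence, a short piece of high rank can be exchanged for a finite set.

**Lemma 3.3.** *Let $z$ solve* (3.1) *on $\mathbb T$, where the first component of $X$ equals $1$. Every $t_0\in\mathbb T$ has a neighborhood $U$ with the following property. If $c<e$ lie in $\mathbb T\cap U$ and $\operatorname{rank}[c,e]_{\mathbb T}>2d$, then there are finite sets $\mathbb S_\nu\to[c,e]_{\mathbb T}$ with endpoints $c,e$ and solutions $z_\nu$ of* (3.1) *on $\mathbb S_\nu$, converging boundedly to $z$, such that $z_\nu(c)=z(c)$ and $z_\nu(e)=z(e)$.*

The third lemma adapts the standard compactness argument for Legendre forms [10] to a varying time scale.

**Lemma 3.4.** *Let $\mathbb T_\nu\to\mathbb T$. Let $J''_\nu$ and $J''$ be functionals* (2.2)–(2.3) *on $\mathbb T_\nu$ and $\mathbb T$ with the same $\Gamma$ and $M$, whose other coefficients converge boundedly. Suppose that for some $\varepsilon,\kappa>0$*

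$$(R_\nu+\kappa N_\nu^TN_\nu)^\flat\ge\varepsilon I\tag{3.2}$$

*almost everywhere outside a finite family of gaps common to $\mathbb T$ and all $\mathbb T_\nu$. If $y_\nu$ are admissible on $\mathbb T_\nu$ and $\|y_\nu\|=1$, then there is an admissible $y$ on $\mathbb T$ with $\|y\|\le1$ and*

$$\limsup_{\nu\to\infty}J_\nu''(y_\nu)\ge J''(y)+\tfrac\varepsilon2\,(1-\|y\|^2).\tag{3.3}$$

*Proof of Theorem 3.1.* **Step 1.** We bring the extremal equations locally into the form (3.1). The elimination of the control is modeled on Step 1 in the proof of [20, Thm. 4.3], but the graininess is now an independent variable $h$.

Let $t_0<b$ be right-dense. Consider the equations

$$q+hH_x^T(t,x,u,q,\lambda)=p,\qquad H_u(t,x,u,q,\lambda)=0,\qquad\psi(t,u)=0\tag{3.4}$$

for the unknowns $(q,u,\lambda)$. At $(t,x,p,h)=(t_0,x(t_0),p(t_0),0)$ they have the solution $(p(t_0),u(t_0^+),\lambda(t_0^+))$. There the Jacobian with respect to $(q,u,\lambda)$ is block triangular, and its diagonal blocks are $I$ and the invertible matrix from Definition 2.2. Hence (3.4) has a locally unique solution, which is analytic in $(t,x,p,h)$.

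Since $\mu(t)\to0$ as $t\downarrow t_0$, this solution, evaluated at $(t,x(t),p(t),\mu(t))$, equals $(p^\sigma(t),u(t),\lambda(t))$ in a right neighborhood of $t_0$. In that neighborhood

$$z(t):=\Big(t,\ x(t),\ p(t),\ \int_a^tL\,\Delta s\Big)$$

solves (3.1) with $d=2n+2$ and $X:=(1,f,-H_x^T,L)$, where the solution of (3.4) is substituted. Conversely, on any time scale, a solution of this system with first component $t$ yields functions satisfying the pointwise equations in (1.1) and (2.1). The same construction applies to the left of a left-dense point.

If the extremal is coercive, then by Lemma 2.3 the one-sided limit of $R+\kappa N^TN$ is positive definite for large $\kappa$. In this case we shrink the domain of $X$ so that on it $H_{uu}+\kappa\psi_u^T\psi_u$ and $\psi_u\psi_u^T$ are uniformly positive definite and $|hf_x|\le\frac12$.

**Step 2.** For each $t_0\in\mathbb T$ we choose $t_0^-\le t_0\le t_0^+$ in $\mathbb T$. If $t_0$ is right-scattered or $t_0=b$, let $t_0^+:=\sigma(t_0)$. Otherwise take $t_0^+>t_0$ so close to $t_0$ that Step 1 applies on $[t_0,t_0^+]_{\mathbb T}$ and that this set lies in the neighborhood $U$ of Lemma 3.3. Choose $t_0^-$ symmetrically.

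The interiors of the intervals $[t_0^-,t_0^+]$ relative to $[a,b]$ cover $[a,b]$. The points $t_0,t_0^\pm$ of a finite subcover cut $\mathbb T$ into finitely many pieces. Each piece either consists of the two endpoints of a gap, or lies in one of the one-sided neighborhoods from Step 1.

Replace each piece of rank greater than $2d=4n+4$ by the set $\mathbb S_\nu$ from Lemma 3.3, and define the new extremal there by $z_\nu$ and (3.4). Keep the extremal on the other pieces. The values of $x$, $p$, and the accumulated cost agree at all cutting points. So we obtain regular extremals satisfying (ii). Remark 2.1 gives (i), as well as the bounded convergence of the extremals and of the coefficients of their second variations.

If $\mathbb T$ is a Cantor set, then every piece with more than two points has an uncountable boundary and is replaced. This proves (iii).

**Step 3.** Let the given extremal be coercive. Condition (i) of Definition 2.2 holds for the new extremals by Step 1.

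The fundamental matrices $\Phi_\nu$, interpolated affinely in the gaps, are uniformly bounded and uniformly Lipschitz by the Gronwall inequality. Each of their uniform limit points solves the initial value problem for $\Phi$, so $\Phi_\nu\to\Phi$ uniformly. The transition matrices $\Phi_\nu(b)(\Phi_\nu^\sigma)^{-1}$ are uniformly bounded as well. Therefore $\mathcal Z_\nu\to\mathcal Z>0$ in (2.4).

Finally, (3.2) holds by Step 1, the exceptional gaps being two-point pieces from Step 2. The right-hand side of (3.3) is at least $\frac12\min\{\alpha(\mathbb T),\varepsilon\}>0$. Hence Lemma 3.4 excludes a subsequence with $\alpha(\mathbb T_\nu)\le0$. After finitely many indices are dropped, (iv) follows. □

## 4. Application to optimal and least coercive time scales

We call $\mathbb T\in\mathfrak T$ *optimal* if it carries a pair satisfying (1.1) whose cost is minimal among all such pairs on all time scales in $\mathfrak T$.

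For the lower bounds we take $[a,b]=[0,1]$. Let $\mathbb S^\sharp$ arise from $\mathbb S$ by inserting into each gap $(c,e)$ the points $e-2^{-i}(e-c)$, $i\ge1$. Fix $l\in\mathbb N$ and define

$$\mathbb B_0:=\{0,1/l,2/l,\dots,1\},\qquad\mathbb B_{r+1}:=\mathbb B_r^\sharp.$$

For $l=1$ and $r\ge1$, the set $\mathbb B_r$ consists of those $t\in[0,1]$ for which $1-t$ has at most $r$ nonzero binary digits. All points $t<1$ of $\mathbb B_r$ are right-scattered, and the accumulation points of $\mathbb B_{r+1}$ form the set $\mathbb B_r\setminus\{0\}$. Hence $\operatorname{rank}\mathbb B_r=r$.

**Theorem 4.1 (Optimal time scales).**

(i) *Assume* (A). *If the minimal cost over $\mathfrak T$ is attained by a regular extremal on $\mathbb T$, then $\mathbb T$ is a limit of optimal time scales of rank at most $4n+4$.*

(ii) *For each $r\ge0$ there is a problem with polynomial data, $n=2r+1$, and $m=1$, whose only optimal time scale is $\mathbb B_r$.*

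(iii) *Every time scale with endpoints $0,1$ is the only optimal time scale of a problem with $\mathrm C^\infty$ data and $n=m=1$.*

*In* (ii) *and* (iii) *the optimal pair is a coercive extremal.*

Part (ii) uses the following description of $\mathbb B_r$ by one nonnegative functional, which is proved in Appendix A. Forcing an infinite structure by sums of squares is an idea familiar from finitely forcible graphons [14].

**Lemma 4.2.** *For each $r\ge0$ there are polynomial maps $X:\mathbb R^{2r}\times\mathbb R\to\mathbb R^{2r}$ and $G:\mathbb R^{2r}\times\mathbb R\to[0,\infty)$ with the following properties. The map $X$ is triangular, i.e., $X_i$ depends only on $z_1,\dots,z_{i-1},h$. If $z$ solves* (3.1) *on $\mathbb T$ with $z(0)=0$, then*

$$\Theta(\mathbb T):=|z(1)|^2+\int_0^1G(z(t),\mu(t))\,\Delta t$$

*vanishes if and only if $\mathbb T=\mathbb B_r$.*

*Proof of Theorem 4.1.* Part (i) follows from Theorem 3.1.

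For the other parts we must produce the graininess from data which do not contain it. The product rule, applied to $t\int_0^tg\,\Delta s$, gives

$$\int_0^t\mu g\,\Delta s=t\int_0^tg\,\Delta s-\int_0^ts\,g(s)\,\Delta s-\int_0^t\!\!\int_0^sg\,\Delta\tau\,\Delta s.\tag{4.1}$$

Since $(t^3)^\Delta=3t^2+3t\mu+\mu^2$, we have $(u-\mu)^2=u^2+(t^3)^\Delta-3t^2-\mu\,(2u+3t)$. Let $\zeta^\Delta=2u+3t$ with $\zeta(0)=0$. Then (4.1) yields on every time scale

$$\int_0^1(u-\mu)^2\Delta t=\int_0^1L_0(t,\zeta,u)\,\Delta t,\qquad L_0:=u^2-2(1-t)u+1-3t+\zeta.\tag{4.2}$$

For (ii), take $X$ and $G$ from Lemma 4.2 and the state $x=(\zeta,z)$. Consider the problem

$$\text{minimize}\quad|z(1)|^2+\int_0^1\{L_0(t,\zeta,u)+G(z,u)\}\,\Delta t,\qquad\zeta^\Delta=2u+3t,\quad z^\Delta=X(z,u),\quad x(0)=0.$$

By (4.2) the cost is nonnegative. It vanishes exactly when $u=\mu$ and $\Theta(\mathbb T)=0$, that is, when $u=\mu$ and $\mathbb T=\mathbb B_r$.

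For (iii), the set $(\mathbb T\times\{0\})\cup\{(t,\mu(t)),\,t\in\mathbb T\}$ is closed. So it is the zero set of a $\mathrm C^\infty$ function $G(t,u)\ge0$. Minimize $\int_0^1\{L_0+G(t,u)\}\,\Delta t$ with the single state $\zeta$. The cost can vanish on $\mathbb S$ exactly when $\mathbb S\subseteq\mathbb T$ and each gap of $\mathbb S$ is a gap of $\mathbb T$. This means that $\mathbb S=\mathbb T$.

In both problems $f_x$ is nilpotent and only $x(0)$ is constrained. Hence conditions (i) and (ii) of Definition 2.2 hold, and the optimal pair is an extremal by the weak maximum principle [13, Thm. 9.4]. For $v\in\mathrm C_{\rm prd}$ the cost of the control $\mu+sv$ equals $s^2J''(\eta,v)+o(s^2)$. By (4.2) it is at least $s^2\int_0^1v^2\Delta t$. Thus $J''(\eta,v)\ge\int_0^1v^2\Delta t$, which gives coercivity because $\eta(0)=0$. □

**Remark 4.3.** The set $\mathbb B_r$ is homeomorphic to the ordinal $\omega^rl+1$. By the Mazurkiewicz–Sierpiński theorem [15], these ordinals represent all nowhere dense time scales of finite rank. Consequently, a nowhere dense time scale is homeomorphic to the only optimal time scale of a problem satisfying (A), with a regular optimal extremal, *if and only if* it has finite rank.

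We now turn to coercivity. We fix coefficients in (2.2)–(2.3) on the real interval $[a,b]$ and restrict them to each $\mathbb T\in\mathfrak T$. This is the situation for linear-quadratic problems, and for extremals which do not depend on the time scale, as in [20, Example 3.7].

**Theorem 4.4 (Least coercive time scales).**

(i) *Let $\mathcal A,\mathcal B,N,P,Q,R$ be real analytic near $[a,b]$, let $P,R,\Gamma$ be symmetric, and let $N(t)$ have full row rank on $[a,b]$. Then $\alpha(\cdot)$ attains its minimum over $\mathfrak T$ on a time scale of rank at most $4n+4$. In particular, if $J''$ is coercive on each time scale of rank at most $4n+4$, then it is coercive on all of $\mathfrak T$ with one common constant.*

(ii) *For each $r\ge0$ there is, in some dimension, a functional with polynomial coefficients, $R=\mathcal B=I$, separated endpoints, and no control constraints, which is coercive on every time scale with endpoints $0,1$ except $\mathbb B_r$.*

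*Proof.* (i) Put $\alpha_*:=\inf_{\mathfrak T}\alpha>-\infty$. Let $\varrho$ be the minimum of $v^TR(t)v$ over $t\in[a,b]$ and unit vectors $v\in\operatorname{Ker}N(t)$. By Lemma 2.3 we have $\alpha_*\le\alpha([a,b])\le\varrho$. If $\alpha_*=\varrho$, then $[a,b]$ is a minimizer.

Let $\alpha_*<\varrho$. The functional $\tilde J(y):=J''(y)-\frac12\alpha_*\|y\|^2$ is nonnegative on every time scale. Its coefficient $\tilde R=R-\alpha_*I$ is positive definite on $\operatorname{Ker}N$, so it satisfies (3.2) by the compactness of $[a,b]$. Choose $\mathbb T_\nu\to\mathbb T$ and admissible $y_\nu$ with $\|y_\nu\|=1$ and $\tilde J(y_\nu)\to0$. Lemma 3.4 gives an admissible $y=(\eta,v)$ on $\mathbb T$ with $\|y\|=1$ and $\tilde J(y)=0$.

Thus $y$ minimizes $\tilde J$ subject to (2.2). The condition $M\eta_{ab}=0$ consists of finitely many continuous linear constraints on $(\eta(a),v)\in\mathbb R^n\times\Pi L^2$, so it has a Lagrange multiplier $\gamma$. Solve the adjoint equation in (2.1) backward from $b$, which needs no regressivity. Integration by parts gives the condition at $a$ and, for some $\lambda\in L^2$,

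$$\tilde Rv+N^T\lambda=-Q^T\eta-\mathcal B^Tp^\sigma,\qquad Nv=0\qquad\text{a.e.}$$

The matrix of this system is continuous and invertible on $[a,b]$. So $v$ and $\lambda$ are rd-continuous, and $y$ is a regular extremal of a linear-quadratic problem satisfying (A).

Theorem 3.1 now yields admissible directions with $\tilde J=0$ on time scales of rank at most $4n+4$. They converge boundedly to $y$, so they are eventually nonzero. On these time scales $\alpha=\alpha_*$.

(ii) We express $\Theta$ from Lemma 4.2 by a linear system which does not contain $\mu$. Let $\mathcal Q$ be the smallest vector space of expressions which contains $1$ and is closed under multiplication by $t$ and under $g\mapsto\int_0^tg\,\Delta s$. Two expressions are identified if they agree on every time scale. By (4.1) and induction on $k$, we have $\int_0^t\mu^kg\,\Delta s\in\mathcal Q$ for all $g\in\mathcal Q$.

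The product rule gives a time scale form of the shuffle relation [18],

$$\Big(\int_0^tg_1\Big)\Big(\int_0^tg_2\Big)=\int_0^t\Big(g_1\int_0^sg_2+g_2\int_0^sg_1+\mu\,g_1g_2\Big)\Delta s.$$

By induction on the total number of integral signs, $\mathcal Q$ is an algebra. Since $X$ is triangular, the components of $z$ belong to $\mathcal Q$, and so does $|z(t)|^2+\int_0^tG(z,\mu)\,\Delta s$.

List the constant $1$ and all the integrals in this element of $\mathcal Q$, inner ones first, as a vector $\xi(t)$. Then $\xi^\Delta=\mathcal A(t)\xi$, $\xi(0)=(1,0,\dots,0)^T$, and $\Theta(\mathbb T)=c^T\xi(1)$. Here $\mathcal A$ is a strictly lower triangular polynomial matrix, and neither $\mathcal A$ nor the vector $c$ depends on $\mathbb T$. Consider

$$J''=\tfrac12\int_0^1|v|^2\Delta t,\qquad\eta^\Delta=\mathcal A(t)\eta+v,\qquad\eta_2(0)=\dots=\eta_n(0)=0,\qquad c^T\eta(1)=0.$$

On $\mathbb B_r$ the direction $(\xi,0)$ is admissible and has $J''=0$. On any other time scale $\Theta(\mathbb T)\ne0$, and $0=c^T\eta(1)=\Theta(\mathbb T)\,\eta_1(0)+O(\|v\|_{L^2})$. Hence $\|(\eta,v)\|=O(\|v\|_{L^2})$, so $J''$ is coercive. □

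We close with the functional to which [20, Example 3.7] reduces, after a rescaling of time.

**Example 4.5.** Let $\vartheta:=\arctan\sqrt2$, $a:=0$, and $b:=\vartheta+\sqrt2$. We claim that

$$2J''=\int_0^b\{(\eta^\Delta)^2-\eta^2\}\,\Delta t,\qquad\eta(0)=0=\eta(b),$$

*is nonnegative on every $\mathbb T\in\mathfrak T$ and fails to be coercive only on $[0,\vartheta]\cup\{b\}$.* By scaling, every compact time scale with endpoints $a<b$ then satisfies

$$\int_a^b\eta^2\,\Delta t\le\Big(\frac{b-a}{\sqrt2+\arctan\sqrt2}\Big)^2\int_a^b(\eta^\Delta)^2\,\Delta t,\qquad\eta(a)=0=\eta(b),$$

and no smaller constant works for all time scales. For weighted Wirtinger inequalities on a given time scale see [1, 11].

Put $V(t):=(b-t)^{-1}-(b-t)$. Let $W:=-\cot t$ on $(0,\vartheta]$ and $W:=V$ on $[\vartheta,b)$. We have $V'-1-V^2=2-(b-t)^2$ and $V(\vartheta)=-\cot\vartheta$. Hence $W'\ge1+W^2$, with strict inequality on $(\vartheta,b)$. Comparing $\arctan V$ with $\arctan W$ gives $V>W$ on $(0,\vartheta)$.

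Extend $\eta$ affinely to the gaps. By the Hardy inequality, $W\eta^2$ is absolutely continuous on $[0,b]$ and vanishes at both ends. Therefore

$$2J''=\int_{\mathbb T}E\,dt+\sum_{\text{gaps}}q,\qquad E:=(\eta'+W\eta)^2+(W'-1-W^2)\,\eta^2\ge0,$$

where a gap $(c,e)$ of length $h$ contributes

$$q:=\frac{[\eta(e)-\eta(c)]^2}h-h\,\eta^2(c)+\big[W\eta^2\big]_c^e=\int_c^e(E+\eta^2)\,dt-h\,\eta^2(c).$$

Let $e<b$. We show that $q>0$ unless $\eta(c)=\eta(e)=0$. For $\eta(c)=0$ this follows from the second formula, which thus also gives $1+hW(e)>0$. For $\eta(c)\ne0$, the minimum of $q$ occurs at $\eta(e)=\eta(c)/[1+hW(e)]$, and there are two cases.

- If $W(e)<0$, then at this minimum $|\eta|>|\eta(c)|$ on the gap, so $q>0$.
- If $W(e)\ge0$, put $\tau:=b-e$ and $\phi(w):=w/(1+hw)$. Then $W(e)=1/\tau-\tau$ and $W(c)\le V(c)=\phi(1/\tau)-\tau-h$. Since $\phi'<1$ on $(0,\infty)$, we get $q/\eta^2(c)\ge\phi(1/\tau-\tau)-\phi(1/\tau)+\tau>0$.

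A gap $(c,b)$ with $c>0$ contributes $q=[V(c)-W(c)]\,\eta^2(c)\ge0$. Hence $J''\ge0$.

If $J''$ is not coercive, then Lemma 3.4 with $\mathbb T_\nu=\mathbb T$ gives $\eta\not\equiv0$ with $J''=0$. As a minimizer, $\eta$ solves the regressive system $\eta^\Delta=-p^\sigma$, $p^\Delta=\eta$. A gap with $e<b$ would give $\eta(e)=p(e)=0$, and so $\eta\equiv0$. Thus $\mathbb T=[0,c]\cup\{b\}$ with $c>0$, and $\eta$ is a nonzero multiple of $\sin t$ on $[0,c]$. For this function $E$ vanishes on $[0,c]$ exactly when $c\le\vartheta$, and then $q=0$ exactly when $c=\vartheta$. This proves the claim.

## 5. Conclusions

For analytic data, the boundary values and costs of regular extremals are all realized on time scales of rank at most $4n+4$. Cantor sets are not needed for this purpose. Iterated quantum time scales are needed, even for polynomial problems which satisfy the sufficient conditions of [20].

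Consider the problems with $n$ states which satisfy (A) and have a unique optimal time scale with a regular optimal extremal. The largest rank of this time scale lies between $\lfloor(n-1)/2\rfloor$ and $4n+4$. We have not determined its exact value. For least coercive time scales we proved the same upper bound and that the rank is unbounded in $n$, but not a linear lower bound. The existence of an optimal time scale is a hypothesis in Theorem 4.1(i), whereas the existence of a least coercive one is a conclusion of Theorem 4.4(i).

## A. Proofs of auxiliary lemmas

For system (3.1) put $F_h(z):=z+hX(z,h)$, so that $z^\sigma=F_\mu(z)$. For an analytic function $g$, the quotient $\delta g(z,h):=[g(F_h(z))-g(z)]/h$ extends analytically to $h=0$. Along solutions we have

$$(g\circ z)^\Delta(t)=\delta g(z(t),\mu(t)).\tag{A.1}$$

We also use the following estimate. Let $w^\Delta=C(t)w+k(t)$ on a time scale interval $\mathbb I$ of length $|\mathbb I|$, where $|\mathbb I|\sup|C|\le\frac12$, and let $w$ vanish at some point of $\mathbb I$. Integration from that point gives

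$$\max_{\mathbb I}|w|\le2\int_{\mathbb I}|k(t)|\,\Delta t.\tag{A.2}$$

*Proof of Lemma 3.2.* Let $\mathcal O$ be the ring of germs of real analytic functions at $z_0:=z(t_0)$. It is a Noetherian local domain of Krull dimension $d$, see [19]. For $1\le j\le d+1$ let $I_j$ consist of the germs $g$ such that $g\circ z$ vanishes on $D_j:=D_j(\mathbb T)$ near $t_0$. Define $I_*$ in the same way with $\mathbb T$ in place of $D_j$. Then $I_*\subseteq I_1\subseteq\dots\subseteq I_{d+1}$ are proper radical ideals.

In Steps 1–3 we prove that $I_1=I_*$. We may assume that $I_1\ne0$.

**Step 1.** Choose a minimal prime $\mathfrak p_{d+1}$ over $I_{d+1}$, and successively minimal primes $\mathfrak p_j\subseteq\mathfrak p_{j+1}$ over $I_j$. The chain $0\subsetneq\mathfrak p_1\subseteq\dots\subseteq\mathfrak p_{d+1}$ has at most $d$ strict inclusions. So $\mathfrak p:=\mathfrak p_j=\mathfrak p_{j+1}$ for some $j\le d$.

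The radical ideal $I_j$ is the intersection of its finitely many minimal primes. Hence there is $\chi\notin\mathfrak p$ with $\chi\mathfrak p\subseteq I_j$. Let $g$ be a column of generators of $\mathfrak p$. Put $w:=g\circ z$ and write $\delta g(z,h)=\sum_{k\ge0}h^kg_k(z)$.

**Step 2.** We claim that all entries of all $g_k$ lie in $\mathfrak p$. Otherwise take the least $k$ for which this fails. Near $(z_0,0)$ we then have

$$\delta g(z,h)=C(z,h)\,g(z)+h^kS(z,h),\qquad S(z,0)=g_k(z),\tag{A.3}$$

with analytic $C$ and $S$. Some entry of $\chi g_k$ is not in $\mathfrak p$, and hence not in $I_{j+1}$. So there are points $t_1\in D_{j+1}$ arbitrarily close to $t_0$ with $\chi(z(t_1))\ne0$ and $g_k(z(t_1))\ne0$.

Fix such a $t_1$ so close to $t_0$ that (A.3) holds near $(z(t_1),0)$ and that $(\chi g)\circ z$ vanishes on $D_j$ near $t_1$. Then $w$ vanishes on $D_j$ near $t_1$, including at $t_1$ itself.

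Let $s_i\in D_j$ tend strictly monotonically to $t_1$, and let $\mathbb I_i$ be the interval between $s_i$ and $t_1$. Its interior contains $s_{i+1}\in D_1$, and hence a gap. Therefore $m_i:=\int_{\mathbb I_i}\mu^k\Delta t>0$, where $\mu^0:=1$. By (A.1)–(A.3) we have $\max_{\mathbb I_i}|w|=O(m_i)$. As $w$ vanishes at both ends of $\mathbb I_i$ for large $i$,

$$0=\int_{\mathbb I_i}w^\Delta\,\Delta t=O(|\mathbb I_i|\,m_i)+m_i\,[g_k(z(t_1))+o(1)].$$

Dividing by $m_i$ and letting $i\to\infty$ gives $g_k(z(t_1))=0$, a contradiction.

**Step 3.** Let $\mathcal O'$ be the ring of analytic germs at $(z_0,0)$. By Step 2, the entries of $\delta g$ lie in $\mathfrak p\mathcal O'+h^k\mathcal O'$ for every $k$. By the Krull intersection theorem [2, Chap. 10] they lie in $\mathfrak p\mathcal O'$. Thus $\delta g=Cg$ with an analytic matrix $C$. Since $w(t_0)=0$, estimate (A.2) gives $w=0$ near $t_0$. Hence $\mathfrak p\subseteq I_*\subseteq I_1\subseteq\mathfrak p$, and so $I_1=I_*$.

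**Step 4.** Every $s\in D_1$ near $t_0$ is a limit of shrinking gaps, so the hypothesis gives $G_0(z(s))=0$. Thus $G_0\in I_1=I_*$. It follows that $(G-G_0)/h$ again satisfies the hypothesis of the lemma. By induction, $G_k\in I_*$ for all $k$. □

*Proof of Lemma 3.3.* **Step 1.** We first restrict the system to an invariant manifold. Near $(z_0,0)$, where $z_0:=z(t_0)$, define the analytic vector fields

$$Z_h:=(\partial_hF_h)\circ F_h^{-1}=\sum_{k\ge0}h^kY_k.$$

Let $\mathfrak L$ be the Lie algebra generated by the $Y_k$. By Nagano's theorem [17], there is an analytic submanifold $\Sigma$ through $z_0$ whose tangent space at each $z\in\Sigma$ is $\{V(z),\,V\in\mathfrak L\}$. We take $\Sigma$ small, so that it is the zero set of an analytic submersion $g$, or is open.

The curve $h\mapsto F_h(z)$ is an integral curve of the field $Z_h$, which is tangent to $\Sigma$. So $F_h(z)\in\Sigma$ for $z\in\Sigma$ near $z_0$ and small $h$. Thus $\delta g=Cg$ near $(z_0,0)$, and (A.2) shows that $z(t)\in\Sigma$ near $t_0$.

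By (A.1), in an analytic chart of $\Sigma$ we obtain a system of the form (3.1) in dimension $d'\le d$, for which the values of $\mathfrak L$ span $\mathbb R^{d'}$ at every point. We work in this chart. Take $U$ so small that the solutions below stay well inside a compact ball on which the maps $F_h$ involved are defined and have invertible derivatives.

**Step 2.** Solutions are $\mathrm C^1$ functions of their initial values [12]. Let $\Phi(e,t)$ be the derivative at $z(t)$ of the solution map from $t$ to $e$. We claim that the vectors

$$\Phi(e,\sigma(t))\,Z_{\mu(t)}(z^\sigma(t)),\qquad t\in[c,e)_{\mathbb T},\quad\mu(t)>0,\tag{A.4}$$

span $\mathbb R^{d'}$. Suppose that a row vector $\xi_e\ne0$ annihilates them. Then $\xi(t):=\xi_e\Phi(e,t)$ never vanishes and solves $\xi^\Delta=-\xi\,(I+\mu X_z)^{-1}X_z$. So $(z,\xi)$ solves a system of the form (3.1) in dimension $2d'$. We may therefore apply Lemma 3.2 to $(z,\xi)$ at a point $t_1\in D_{2d+1}([c,e]_{\mathbb T})$.

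Let $\mathcal V$ be the space of germs at $z(t_1)$ of analytic vector fields $V$ such that $\xi(t)V(z(t))=0$ for $t\in[c,e]_{\mathbb T}$ near $t_1$. Write

$$F_h^*V:=(\partial_zF_h)^{-1}\,V\circ F_h=\sum_{i\ge0}h^iA_iV,\qquad A_0V=V.$$

At every gap near $t_1$ we have $\xi\,(F_\mu^*V)(z)=\xi^\sigma V(z^\sigma)$. Lemma 3.2, applied to $G(z,\xi,h)=\xi\,(F_h^*V)(z)$, thus gives $A_i\mathcal V\subseteq\mathcal V$ for all $i$.

By the choice of $\xi_e$, the lemma also applies to $\xi\,(F_h^*Z_h)(z)$. It gives $\sum_{i+j=k}A_iY_j\in\mathcal V$, and so $Y_k\in\mathcal V$ by induction on $k$. Finally, the formula $\partial_hF_h^*V=F_h^*[Z_h,V]$ reads

$$(k+1)A_{k+1}V=\sum_{i+j=k}A_i[Y_j,V].$$

Another induction on $k$ gives $[Y_k,V]\in\mathcal V$ for all $V\in\mathcal V$. Hence $\mathfrak L\subseteq\mathcal V$ and $\xi(t_1)=0$, a contradiction.

**Step 3.** Select $d'$ gaps for which the vectors (A.4) form a basis. Let $\mathbb P$ be a time scale starting at $c$ and having these gaps. For small $\theta\in\mathbb R^{d'}$, let $\mathbb P(\theta)$ arise by adding $\theta_i$ to the length of the $i$th selected gap and translating everything to its right.

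Let $\Psi(\theta)$ be the terminal value of the solution on $[c,e]_{\mathbb T}(\theta)$ which starts at $z(c)$. Since (3.1) is autonomous, $\Psi$ is a composition of fixed $\mathrm C^1$ solution maps and of the maps $F_h$ for the selected gaps. So $\Psi$ is $\mathrm C^1$ and $\Psi(0)=z(e)$. The columns of $\Psi'(0)$ are the selected vectors (A.4), so $\Psi'(0)$ is invertible.

Divide $[c,e]$ into finitely many closed cells of length at most $1/\nu$. Let $\mathbb P_\nu$ consist of the first and last points of $\mathbb T$ in each cell that meets $\mathbb T$, together with the endpoints of the selected gaps. Two consecutive points of $\mathbb P_\nu$ either bound a gap of $\mathbb T$ or are at most $1/\nu$ apart. Define $\Psi_\nu$ like $\Psi$, using $\mathbb P_\nu(\theta)$.

For any solution of (3.1) and points $s<s'$ of its time scale, integration gives

$$z(s')-F_{s'-s}(z(s))=O((s'-s)^2),$$

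and the left-hand side vanishes if $(s,s')$ is a gap. Moreover, $F_h$ has Lipschitz constant $1+O(h)$. Summing the local errors, we find that the solutions on $\mathbb P_\nu(\theta)$ and on $[c,e]_{\mathbb T}(\theta)$ differ by $O(1/\nu)$ at the points of $\mathbb P_\nu(\theta)$, uniformly in small $\theta$. In particular, $\Psi_\nu\to\Psi$ uniformly near $0$.

Each sufficiently small closed ball about $0$ is therefore mapped into itself, for large $\nu$, by

$$\theta\mapsto\theta-\Psi'(0)^{-1}[\Psi_\nu(\theta)-z(e)].$$

The Brouwer theorem gives $\theta_\nu\to0$ with $\Psi_\nu(\theta_\nu)=z(e)$. Put $\mathbb S_\nu:=\mathbb P_\nu(\theta_\nu)$ and let $z_\nu$ be the corresponding solution. In the original coordinates the first component of $z_\nu$ measures the elapsed time, so $\max\mathbb S_\nu=e$. The convergence assertions follow from $\theta_\nu\to0$, the estimate above, and Remark 2.1(iii). □

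*Proof of Lemma 3.4.* The affine interpolants of $\eta_\nu$ have the derivatives $(\mathcal A_\nu\eta_\nu+\mathcal B_\nu v_\nu)^\flat$, so they are bounded in $W^{1,2}(a,b)$. Along a subsequence they converge uniformly to a function $\eta$, and $v_\nu^\flat$ converges weakly in $L^2(a,b)$ to a function $v$.

Each compact subinterval of a gap of $\mathbb T$ eventually lies in a gap of $\mathbb T_\nu$. Hence $v$ is constant on the gaps of $\mathbb T$. By Remark 2.1(iii), $\eta_\nu$ converges boundedly to $\eta|_{\mathbb T}$. Passing to weak limits in (2.2) shows that $y:=(\eta|_{\mathbb T},v)$ is admissible. With $d_\nu:=v_\nu^\flat-v$ we have

$$\|d_\nu\|_{L^2}^2\to1-\|y\|^2,\qquad J_\nu''(y_\nu)=J''(y)+\tfrac12\int_a^bd_\nu^TR_\nu^\flat d_\nu\,ds+o(1).$$

Furthermore, $N_\nu^\flat d_\nu=-N_\nu^\flat v\to0$ in $L^2$. On each exceptional gap $d_\nu$ is constant, so there it tends to zero strongly. Now (3.2) yields (3.3). □

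*Proof of Lemma 4.2.* Call $(X,G)$ a *rule* if $X$ is a triangular polynomial map, $G\ge0$ is a polynomial, and for each $z$

**(R1)** at most one $h>0$ satisfies $G(z,h)=0$;

**(R2)** at most one $h>0$ satisfies $G(F_h^{-1}(z),h)=0$.

By triangularity, $F_h^{-1}(z)$ is polynomial in $(z,h)$. A time scale *obeys* the rule if the solution of (3.1) with $z(0)=0$ satisfies $z(1)=0$ and $G(z(t),\mu(t))=0$ for all $t<1$. By rd-continuity this is equivalent to $\Theta=0$.

In dimension zero, the rule $G=(h-1/l)^2$ is obeyed exactly by $\mathbb B_0$. Given a rule obeyed exactly by $\mathbb B_r$, we construct a rule with two more variables which is obeyed exactly by $\mathbb B_{r+1}$.

**Step 1.** Put $\beta(z,s):=G(z,s)\,(s,s^2)\in\mathbb R^2$ and $E_h:=F_h^{-1}\circ F_{2h}$. For $w\in\mathbb R^2$ define

$$F_h^\sharp(z,w):=\big(E_h(z),\ w-\beta(z,2h)+\beta(E_h(z),h)\big),\qquad G^\sharp(z,w,h):=|w-\beta(z,2h)|^2.$$

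Then $F_h^\sharp=\mathrm{id}+hX^\sharp$ with a triangular polynomial map $X^\sharp$, and

$$X^\sharp(z,w,0)=\big(X(z,0),\,-G(z,0),\,0\big).\tag{A.5}$$

The map $s\mapsto\beta(z,s)$ is injective on $(0,\infty)$. Indeed, a nonzero value determines $s$ as the ratio of its components, and the value zero is taken at most once by (R1). Since $G^\sharp((F_h^\sharp)^{-1}(z,w),h)=|w-\beta(z,h)|^2$, the new pair satisfies (R1) and (R2).

**Step 2.** We show that $\mathbb B_{r+1}$ obeys the new rule. Let $\bar z$ be the old solution on $\mathbb B_r$, and put $(z,w):=(\bar z,0)$ on $\mathbb B_r$. For $t\in\mathbb B_{r+1}$ in the closure of a gap $(c,e)$ of $\mathbb B_r$, put

$$z(t):=F_{e-t}^{-1}(\bar z(e)),\qquad w(t):=\beta(z(t),e-t).$$

The two definitions agree at $e$, and they agree at $c$ because $\mathbb B_r$ obeys the old rule. The pair $(z,w)$ is continuous, since $|z(t)-\bar z(e)|+|w(t)|=O(e-t)$ uniformly over the gaps. Each $t<1$ in $\mathbb B_{r+1}$ lies in some $[c,e)$ and has $\mu(t)=(e-t)/2$. Hence $(z,w)^\sigma=F_\mu^\sharp(z,w)$ and $G^\sharp(z,w,\mu)=0$, as required.

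**Step 3.** Conversely, let $\mathbb T$ obey the new rule with the solution $(z,w)$. For $t<1$ we have

$$w=\beta(z,2\mu),\qquad w^\sigma=\beta(z^\sigma,\mu),\qquad F_\mu(z^\sigma)=F_{2\mu}(z).\tag{A.6}$$

If $t$ and $\sigma(t)$ are both right-scattered, then the injectivity of $\beta$ gives

$$\mu(\sigma(t))=\mu(t)/2.\tag{A.7}$$

The closed set $\mathbb S:=\{t\in\mathbb T,\ w(t)=0\}$ contains $0$ and $1$. By (A.6) and continuity, it contains every point which is right-dense or left-dense in $\mathbb T$.

Let $(c,e)$ be a gap of $\mathbb S$. If $c$ were right-dense in $\mathbb T$, then a point of $(c,e)_{\mathbb T}$ would have infinitely many successive predecessors in $(c,e)$. By (A.7) the gaps between them would keep doubling, which is impossible. So $s:=2\mu(c)>0$, and $w(c)=0$ gives $G(z(c),s)=0$.

Put $z_*:=F_s(z(c))$ and $t_i:=\sigma^i(c)$. We claim that

$$\mu(t_i)=2^{-i-1}s,\qquad F_{2^{-i}s}(z(t_i))=z_*,\qquad i\ge0.$$

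This holds for $i=0$. If it holds for $i$, then (A.6) gives the second equality for $i+1$, as well as $w(t_{i+1})=\beta(z(t_{i+1}),2^{-i-1}s)$. This vector is nonzero by (R2) at $z_*$, because the only positive root there is $s$. So $t_{i+1}\notin\mathbb S$ is right-scattered, and (A.7) completes the induction.

Thus $t_i=c+s-2^{-i}s$, and in the limit $w(c+s)=0$ and $z(c+s)=z_*$. Hence $e=c+s$. This proves that $\mathbb T=\mathbb S^\sharp$, and that $z|_{\mathbb S}$ satisfies the old equation and the old constraint across each gap of $\mathbb S$.

A right-dense point $t<1$ of $\mathbb S$ is right-dense in $\mathbb T$ and has $w^\Delta(t)=0$. By (A.5) we get $z^\Delta=X(z,0)$ and $G(z,0)=0$ there. So $\mathbb S$ obeys the old rule. Therefore $\mathbb S=\mathbb B_r$ and $\mathbb T=\mathbb B_{r+1}$. □

## References

[1] R.P. Agarwal, M. Bohner, D. O'Regan and S.H. Saker, Some dynamic Wirtinger-type inequalities and their applications. *Pacific J. Math.* **252** (2011) 1–18.

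[2] M.F. Atiyah and I.G. Macdonald, Introduction to Commutative Algebra. Addison-Wesley, Reading, MA (1969).

[3] E. Bini and G. Buttazzo, The optimal sampling pattern for linear control systems. *IEEE Trans. Automat. Control* **59** (2014) 78–90.

[4] F. Boarotto and M. Sigalotti, Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **36** (2019) 327–346.

[5] M. Bohner and A. Peterson, Dynamic Equations on Time Scales. An Introduction with Applications. Birkhäuser, Boston (2001).

[6] L. Bourdin and G. Dhar, Continuity/constancy of the Hamiltonian function in a Pontryagin maximum principle for optimal sampled-data control problems with free sampling times. *Math. Control Signals Systems* **31** (2019) 503–544.

[7] L. Bourdin and E. Trélat, Pontryagin maximum principle for finite dimensional nonlinear optimal control problems on time scales. *SIAM J. Control Optim.* **51** (2013) 3781–3813.

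[8] A.L. Dontchev and W.W. Hager, Lipschitzian stability in nonlinear control and optimization. *SIAM J. Control Optim.* **31** (1993) 569–603.

[9] B.M. Garay, S. Hilger and P.E. Kloeden, Continuous dependence in time scale dynamics. In: *Proc. of the Sixth International Conference on Difference Equations (Augsburg, 2001)*. Chapman & Hall/CRC, Boca Raton, FL (2004) 279–287.

[10] M.R. Hestenes, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific J. Math.* **1** (1951) 525–581.

[11] R. Hilscher, A time scales version of a Wirtinger-type inequality and applications. *J. Comput. Appl. Math.* **141** (2002) 219–226.

[12] R. Hilscher, W. Kratz and V. Zeidan, Differentiation of solutions of dynamic equations on time scales with respect to parameters. *Adv. Dyn. Syst. Appl.* **4** (2009) 35–54.

[13] R. Hilscher and V. Zeidan, Weak maximum principle and accessory problem for control problems on time scales. *Nonlinear Anal.* **70** (2009) 3209–3226.

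[14] L. Lovász and B. Szegedy, Finitely forcible graphons. *J. Combin. Theory Ser. B* **101** (2011) 269–301.

[15] S. Mazurkiewicz and W. Sierpiński, Contribution à la topologie des ensembles dénombrables. *Fund. Math.* **1** (1920) 17–27.

[16] V.V. Mogylova and O.E. Lavrova, Approximation of the optimal control problem on an interval with a family of optimization problems on time scales. In: *International Workshop QUALITDE-2016*, Tbilisi (2016).

[17] T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* **18** (1966) 398–404.

[18] R. Ree, Lie elements and an algebra associated with shuffles. *Ann. of Math.* **68** (1958) 210–220.

[19] J.M. Ruiz, The Basic Theory of Power Series. Vieweg, Braunschweig (1993).

[20] R. Šimon Hilscher and V. Zeidan, Sufficiency and sensitivity for nonlinear optimal control problems on time scales *via* coercivity. *ESAIM: COCV* **24** (2018) 1705–1734.

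[21] H.J. Sussmann, A weak regularity theorem for real analytic optimal control problems. *Rev. Mat. Iberoamericana* **2** (1986) 307–317.
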